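# AN EXPONENTIAL LOWER BOUND FOR PRIME BOUNDING FORMS AND CORNER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Form of the Problem.** We consider integer programs

$$(1)\qquad \text{Minimize } wb \quad\text{subject to } wA\ge c,\ \ w\ge 0,\ \ w \text{ integer},$$

with $m$ variables and $n$ constraints, the constraints being the columns of $A$. The optimal value is denoted by $v$. A nonnegative combination of constraints is called a *surrogate*.

Many methods for (1) repeat one basic step. They select some surrogates, deduce something about their integer solutions, and record the deduction as a new constraint. Gomory's rounding argument treats one surrogate at a time. Glover [10] proposed to treat several together, by changing variables until they make up a *bounding form* and then escalating lower bounds. He asked how much could be gained from the best choice of forms, transformations and derived constraints. His prime bounding forms have up to $m$ columns. Gomory's corner polyhedron [12] likewise describes all integer solutions of $m$ constraints.

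We answer the question for random covering problems, in a form that applies to all such methods. Call a method *of order $t$* if each cut it adds, and each subproblem it discards, is justified by the 0–1 solutions of at most $t$ surrogates of the current constraints. It may keep all its cuts, branch on arbitrary hyperplanes, and use coefficients of any size. Choosing the surrogates and solving the integer program they define cost nothing. Section I gives the exact definition.

The problems are

$$(2)\qquad \text{Minimize } \sum_{i=1}^m w_i\quad\text{subject to } \sum_{i\in S_j}w_i\ge 1\ \ (j=1,\dots,n),\ \ w\ge0,\ \ w\text{ integer},$$

where each $S_j$ is the set of indices obtained in $d$ uniform draws from $\{1,\dots,m\}$. All draws are independent.

**Theorem.** *For every $\varepsilon>0$ there are an integer $k\ge 2/\varepsilon$ and constants $D,\gamma>0$ with the following property. Let $n=m^k$ and $d=\lceil D\ln m\rceil$. With probability tending to 1 as $m\to\infty$, problem (2) satisfies both statements below for all $\sigma\in[0,1]$.*

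*(a) A run of order at most $n^\sigma$ which proves that the optimum exceeds a number $z\ge(\sigma+\varepsilon)v$ has at least $2^{\gamma m}$ steps.*

*(b) The first $\lfloor n^\sigma\rfloor$ constraints alone have integer optimum at least $(\sigma-\varepsilon)v$.*

Thus a method that can handle $t$ constraints at once proves the fraction $\log t/\log n$ of the optimum, to within $\varepsilon$. It reaches that fraction in one step, by taking the first $t$ constraints. To do appreciably better it needs exponentially many steps, however it combines, cuts and branches.

**Tools of the Proof.**

1. A replacement of cuts by branchings, after which integer relaxations occur only at the leaves of a tree.
2. A division of the variables into a large group and a small group, each of which meets the constraints almost independently.
3. A descent through the tree to a leaf at which any $t$ surrogates have a common solution of low cost.

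Three features of the result may be noted. First, it needs no hypothesis from complexity theory. Second, the range of $t$ is essentially the largest possible. Order $n$ solves the problem in one step, whereas order $n^{1-2\varepsilon}$ needs exponentially many. Third, the length is optimal apart from the value of $\gamma$, since complete enumeration takes $O(2^m)$ steps.

Sections I–III state the lemmas, and Sections IV and V apply the theorem. Proofs are in Appendix I. Appendix II compares the result with earlier work and identifies the ideas borrowed from it.

## I. Runs and Their Reduction to Trees.

Problem (2) has an optimal 0–1 solution. We therefore require deductions to be valid only for 0–1 vectors, which can only strengthen the methods under study.

Fix a number $z$. A *run of order $t$* builds a tree, each node of which carries a finite system of linear inequalities. The root begins with

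$$wA\ge c,\qquad 0\le w\le 1,\qquad wb\le z.$$

A surrogate at a node is a nonnegative combination of its current inequalities. There are three kinds of step.

1. *Cutting.* Choose at most $t$ surrogates. Adjoin any linear inequality that holds for all their common 0–1 solutions with $wb\le z$.
2. *Branching.* Choose two linear inequalities such that every 0–1 vector satisfies at least one. Create two children, each inheriting the current system and one of the two inequalities.
3. *Closing.* Choose at most $t$ surrogates with no common 0–1 solution satisfying $wb\le z$, and declare the node closed.

The run *proves that the optimum exceeds $z$* if all its leaves are closed.

**Lemma 1.** *If a run of order $t$ proves that the optimum exceeds $z$ in $L$ steps, then so does a run of order $t+1$ with no cutting steps and at most $L$ leaves.*

## II. The Random Covering Problem.

Choose $\delta\le\min(\varepsilon/9,\,1/100)$ with $1/\delta$ a positive integer, and put

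$$k=6/\delta^2,\qquad \alpha=\delta/16,\qquad D=k/\alpha,\qquad \kappa=8^{-4/\delta},\qquad r=\lfloor \kappa m/d\rfloor .$$

Then

$$(3)\qquad \ln n\le \alpha d\le \ln n+\alpha,\qquad r\ln n=(\kappa\alpha+o(1))\,m .$$

Throughout, $m$ is sufficiently large in terms of $\delta$. In particular $1\le r\le m$.

Let $I_2$ consist of the last $\lceil\delta m\rceil$ indices, and let $I_1$ consist of the others.

**Lemma 2.** *With probability tending to 1, any $f\le r$ distinct constraints together involve at least $(1-3\delta)fd$ variables of $I_1$ and at least $\delta fd/4$ variables of $I_2$.*

**Lemma 3.** *With probability tending to 1, for every $\sigma\in[0,1]$ the first $\lfloor n^\sigma\rfloor$ constraints have integer optimum at least $(\sigma-2\delta)\alpha m$.*

From now on we fix a problem satisfying the conclusions of both lemmas.

## III. Descent of the Tree and the Solution at a Leaf.

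Fix $\sigma\in[0,1]$. In this section and its proofs, put

$$t=\lfloor n^\sigma\rfloor+1,\qquad a=(\sigma+6\delta)\alpha,\qquad g=\delta^2,\qquad G=n^{g},$$

$$q=\frac1{5mt},\qquad q'=\frac1{3m^2}.$$

Write a 0–1 vector as $w=(x,y)$, where $x$ is its part on $I_1$ and $y$ its part on $I_2$. Define

$$P(x)=\{j: x\text{ vanishes on }S_j\cap I_1\},\qquad Q(y)=\{j: y\text{ vanishes on }S_j\cap I_2\}.$$

Constraint $j$ fails at $(x,y)$ exactly when $j\in P(x)\cap Q(y)$.

Let $\mu$ and $\nu$ be the distributions of $x$ and $y$ in which each component is independently 1 with probability $a$. Fractions of sets always refer to these measures. Let $X_0$ consist of the $x$ with at most $a|I_1|$ ones, and $Y_0$ of the $y$ with at most $a|I_2|$ ones. Every point of $X_0\times Y_0$ costs at most $am$.

**Lemma 4.** *We have $\mu(X_0)\ge1/3$ and $\nu(Y_0)\ge1/3$. For every set $F$ of at most $r$ constraints,*

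$$\mu\{x:F\subseteq P(x)\}\le (q/G)^{|F|},\qquad \nu\{y:F\subseteq Q(y)\}\le (q'/G)^{|F|}.$$

When $am<v$, every point of $X_0\times Y_0$ violates some constraint. We therefore work with a property weaker than feasibility. An inequality is *guarded on $X\times Y$* if for each $x\in X$ there is a set $F\subseteq P(x)$, with $|F|\le r$, such that the inequality holds at $(x,y)$ whenever $y\in Y$ and $Q(y)\cap F=\emptyset$. We call $F$ a *guard* for $x$.

Thus, once $x$ is given, the inequality can be secured by satisfying at most $r$ of the original constraints. It remains guarded when $X$ and $Y$ are replaced by subsets.

**Lemma 5.** *Let $z\ge am$. Consider a tree built by branching steps alone, with $L$ leaves, where $3L^2<G^r$. Then there are a leaf, nonempty sets $X\subseteq X_0$ and $Y\subseteq Y_0$, and a set $U$ of constraints such that:*

*(i) every inequality of the leaf's system is guarded on $X\times Y$;*

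*(ii) $U\cap Q(y)=\emptyset$ for all $y\in Y$, and each $j\notin U$ belongs to $P(x)$ for at most the fraction $2q$ of $X$;*

*(iii) $\nu(Y)\ge \frac16(3L^2)^{-4/g}$.*

The loss of measure in (iii) is a fixed power of the number of leaves. It does not depend on the depth of the tree.

**Lemma 6.** *Suppose a leaf and nonempty sets $X,Y$ satisfy (i) and (ii) for some $U$, and that $\nu(Y)>2tG^{-r}$. Then any $t$ surrogates at that leaf have a common solution in $X\times Y$.*

Lemma 6 is where the unequal division of the variables is used. We cannot simply unite the guards of $t$ surrogates, because $t$ may be far larger than the number of variables. Instead we isolate one surrogate, at the price of a factor $2t$ in each measure. The large group can absorb this factor because $q$ is small. In the small group the factor affects only a few constraints, and we then choose $x$ to satisfy those. This is why $q'$ need not depend on $t$.

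## IV. Rules of Choice in the Bound Escalation Method.

We recall what is needed from [10]. The algorithm maintains a table for an equivalent problem in $m$ nonnegative integer variables. Its cost coefficients are nonnegative, so the constant $b_0$ of its objective is a lower bound on $v$. The variables are changed by row subtractions, and by those row additions that preserve nonnegativity under Lemma 3 of [10].

A bounding form is taken from columns having exactly one positive entry. It is *prime* if each of its rows also has exactly one positive entry, and it then has at most $m$ columns. An *escalation* finds lower bounds valid for all nonnegative integer solutions of these columns, and translates the variables by those bounds. The algorithm ends with $b_0=v$. We also allow surrogates to be adjoined as new columns, as suggested at the end of Section V of [10].

In the corollaries, the problem is one for which the conclusions of the theorem hold, and $\varepsilon<1/3$.

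**Corollary 1.** *Suppose every escalation uses at most $s$ columns, where $s+m\le n^\sigma$. Whatever transformations, surrogates and forms are chosen, at least $(2^{\gamma m}-1)/m$ escalations are needed to raise $b_0$ above $(\sigma+\varepsilon)v$. In particular, this many are needed:*

*(i) to raise $b_0$ above $2\varepsilon v$, if only prime forms are used;*

*(ii) to solve the problem, if each form has at most $n^{1-2\varepsilon}-m$ columns.*

Here a complete escalation counts as one operation, and transformations are not counted at all. No acceleration of either can remove the bound.

## V. Specific Methods and an Example.

A basis of the linear program at a node designates $m$ linearly independent inequalities as nonbasic. The convex hull of their integer solutions is its corner polyhedron. Any inequality valid for it is therefore a cut of order $m$. This includes Gomory's tableau cuts, group cuts from any number of tableau rows, and intersection cuts [1]. Split cuts have order 2, since by Farkas' lemma one surrogate suffices for each side of the split.

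**Corollary 2.** *Let a branch-and-cut method use arbitrary split disjunctions, split cuts, and any inequalities valid for the corner polyhedron of any basis of the current linear program. Let it also close nodes by solving corner relaxations exactly. It needs at least $2^{\gamma m}$ steps to prove that the optimum exceeds $2\varepsilon v$.*

We may also count rounds. In a *round of order $t$*, any finite number of cuts of order $t$ are adjoined, all derived from the system present when the round begins.

**Corollary 3.** *Without branching, $\Omega(m/\log m)$ rounds of order at most $n^\sigma$ are needed before the root can be closed, at that order, for a value $z\ge(\sigma+\varepsilon)v$. The implied constant depends only on $\varepsilon$.*

*Example.* A single step can be very powerful. Suppose a 0–1 problem consists of equations $wA=c$ with integer data. Add them with multipliers $1,M,M^2,\dots$, where $M$ is large. The resulting equation has the same 0–1 solutions as the whole system. Hence order 2 settles every such problem, including every set partitioning problem, in one step. This does not conflict with the theorem. If (2) is converted to equations by slack variables, their nonnegativity conditions still amount to $n$ inequalities.

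The result has three limitations. The problems are random, and we give no explicit family. The constant $\gamma$ is very small, so the theorem says nothing about problems of moderate size. Finally, invertible integral changes of variables are covered, but general extended formulations are not.

## APPENDIX I

**Proof of Lemma 1.** Consider a cut $w\pi\ge\pi_0$. There are finitely many 0–1 vectors, so for some $\eta>0$ each of them satisfies either the cut or $w\pi\le\pi_0-\eta$. Branch on this pair and continue the run in the first child. Close the second child using its new inequality and the surrogates that justified the cut. The resulting tree has one leaf for each cutting or closing step of the original run. ∎

**Proof of Lemma 2.** The number of draws of a given constraint that fall in $I_2$ is binomial, with mean between $\delta d$ and $1.1\,\delta d$. By the Chernoff bounds, it lies outside $[\delta d/2,\,2\delta d]$ with probability at most $2e^{-\delta d/8}\le2n^{-2}$. With probability tending to 1 it therefore lies in this interval for every constraint.

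Take $f\le r$ constraints and list their $fd$ draws in order. Call a draw a *repeat* if it equals an earlier one. Whatever the earlier draws are, this has probability at most $fd/m\le\kappa$. The probability of at least $\delta fd/4$ repeats is thus at most

$$2^{fd}\kappa^{\delta fd/4}=4^{-fd}.$$

By (3), there are at most $n^f\le2^{fd}$ choices of the constraints. Since $\sum_{f\ge1}2^{-fd}\to0$, with probability tending to 1 no choice has so many repeats.

Subtracting the repeats leaves at least $(1-2\delta-\delta/4)fd$ distinct indices in $I_1$, and at least $(\delta/2-\delta/4)fd$ in $I_2$. ∎

**Proof of Lemma 3.** Let $\theta\in\{0,\delta,2\delta,\dots,1-\delta\}$. A fixed set of at most $\theta\alpha m$ indices misses a random $S_j$ with probability at least

$$(1-\theta\alpha)^d\ge \exp\big(-\theta\alpha d(1+2\alpha)\big)\ge n^{-\theta-\delta/2},$$

where the last inequality uses (3). Hence it meets all of the first $\lfloor n^{\theta+\delta}\rfloor$ sets with probability at most $\exp(-n^{\delta/2}/2)\le e^{-m}$.

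There are at most $2^m$ sets of indices and $1/\delta$ values of $\theta$. So with probability tending to 1, for every such $\theta$, the first $\lfloor n^{\theta+\delta}\rfloor$ constraints have integer optimum greater than $\theta\alpha m$.

For $\sigma\ge\delta$, use the largest $\theta$ with $\theta+\delta\le\sigma$. It exceeds $\sigma-2\delta$. For $\sigma<\delta$ the assertion is trivial. ∎

**Proof of Lemma 4.** The number $a$ lies in a fixed compact subinterval of $(0,1)$. By the Berry–Esseen theorem, $\mu(X_0)$ and $\nu(Y_0)$ tend to $1/2$, uniformly in $\sigma$.

Let $f=|F|$. By Lemma 2 and (3),

$$\mu\{F\subseteq P(x)\}\le e^{-a(1-3\delta)fd}\le n^{-(\sigma+6\delta)(1-3\delta)f}\le n^{-(\sigma+2\delta)f},$$

$$\nu\{F\subseteq Q(y)\}\le e^{-a\delta fd/4}\le n^{-3\delta^2f/2}.$$

Since $t\le2n^\sigma$, $g\le\delta$ and $n^\delta\ge10m$, we have $n^{-\sigma-2\delta}\le q/G$. Since $n^{\delta^2/2}=m^3\ge3m^2$, we have $n^{-3\delta^2/2}\le q'/G$. ∎

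The next two proofs use the following observation. A linear inequality can be written $\phi(x)+\psi(y)\ge0$. For given $x$, its *failure set* is $\{y:\psi(y)<-\phi(x)\}$. As $x$ varies, these sets are totally ordered by inclusion.

**Proof of Lemma 5.** For a node $N$, let $\ell(N)$ be the number of leaves in its subtree, and put $\Lambda(N)=\ell(N)/L$. A *position at $N$* consists of sets $X\subseteq X_0$, $Y\subseteq Y_0$ and a set $U$ of at most $r$ constraints, with these properties.

(P1) Every inequality of the system at $N$ is guarded on $X\times Y$.

(P2) $U\subseteq P(x)$ for all $x\in X$, and $U\cap Q(y)=\emptyset$ for all $y\in Y$.

(P3) $\mu(X)\ge\frac13\Lambda(N)^2q^{|U|}$ and $\nu(Y)\ge\frac13\Lambda(N)^3(2n)^{-|U|}$.

(P4) Each $j\notin U$ belongs to $P(x)$ for at most the fraction $q$ of $X$.

We divide the argument into five remarks.

*Remark 1. The starting position and the size of $U$.* The triple $(X_0,Y_0,\emptyset)$ is a position at the root. Indeed, the inequalities $0\le w\le 1$ and $wb\le z$ hold throughout $X_0\times Y_0$. Constraint $j$ has the guard $\{j\}\cap P(x)$. Properties (P3) and (P4) follow from Lemma 4 and $G\ge3$.

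Whenever $|U|\le r$, Lemma 4 and the statements about $X$ in (P2) and (P3) give

$$\tfrac13L^{-2}q^{|U|}\le\mu(X)\le(q/G)^{|U|}.$$

Consequently

$$(4)\qquad G^{|U|}\le3L^2,\quad\text{and so}\quad |U|<r.$$

*Remark 2. Examining a path.* Let $(X,Y,U)$ be a position at $N$. Go down from $N$ to a leaf, always entering a child with at least as many leaves as its sibling. Let $h_1,\dots,h_p$ be the inequalities adjoined along this path. Let $N_i$ be the sibling passed over at step $i$, and put $\lambda_i=\ell(N_i)/\ell(N)$. Then

$$\lambda_i\le\tfrac12,\qquad \sum_i\lambda_i\le1.$$

Put $X^0=X$ and $Y^0=Y$, and examine $h_1,h_2,\dots$ in turn. On reaching $h_i$ we shall have subsets $X^{i-1}$ and $Y^{i-1}$ on whose product $h_1,\dots,h_{i-1}$ are guarded. For $x\in X^{i-1}$ and a set $F$ of constraints, define

$$E(x,F)=\{y\in Y^{i-1}: h_i\text{ fails at }(x,y),\ \ Q(y)\cap F=\emptyset\}.$$

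Call $x$ *thin* if there is an $F\subseteq P(x)$ with $|F|\le r$ and

$$(5)\qquad \nu(E(x,F))\le\frac{\lambda_i}{4}(2n)^{-|F|}\,\nu(Y).$$

Let $H$ be the set of members of $X^{i-1}$ that are not thin.

*Remark 3. If $\mu(H)\le\frac12\lambda_i\mu(X)$, we continue along the path.* Put $X^i=X^{i-1}\setminus H$. For each $x\in X^i$, choose a set $F_x$ showing that $x$ is thin. Obtain $Y^i$ by removing all the sets $E(x,F_x)$ from $Y^{i-1}$. Then $h_i$ is guarded on $X^i\times Y^i$, with guards $F_x$.

For fixed $F$, the sets $E(x,F)$ are totally ordered by inclusion. The union of those with $F_x=F$, if there are any, is therefore one of them and obeys (5). There are at most $n^f$ sets $F$ of size $f$. The measure removed from $Y^{i-1}$ is thus at most

$$\frac{\lambda_i}4\,\nu(Y)\sum_{f\ge0}n^f(2n)^{-f}=\frac{\lambda_i}2\,\nu(Y).$$

*Remark 4. If $\mu(H)>\frac12\lambda_i\mu(X)$, there is a position at $N_i$.* Write $H_F=\{x\in H:F\subseteq P(x)\}$. Among the sets $F$ disjoint from $U$ with $|U\cup F|\le r$, choose one that maximizes $\mu(H_F)q^{-|F|}$. Put $X'=H_F$ and $U'=U\cup F$. Comparison with the empty set gives

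$$\mu(X')\ge q^{|F|}\mu(H)\ge\lambda_i^2\,q^{|F|}\mu(X).$$

Choose $x^*\in X'$ whose failure set for $h_i$ is smallest, and put $Y'=E(x^*,F)$. Since $x^*$ is not thin and $F\subseteq P(x^*)$,

$$\nu(Y')>\frac{\lambda_i}4(2n)^{-|F|}\nu(Y)\ge\lambda_i^3(2n)^{-|F|}\nu(Y).$$

As $\Lambda(N_i)=\lambda_i\Lambda(N)$, these two estimates give (P3) for $(X',Y',U')$. Property (P2) holds by construction.

Now (4) gives $|U'|<r$. For each $j\notin U'$, the set $F\cup\{j\}$ was therefore eligible in the maximization. Hence $\mu(H_{F\cup\{j\}})\le q\,\mu(H_F)$, which is (P4).

By the choice of $x^*$, the inequality $h_i$ fails throughout $X'\times Y'$. So the other inequality of that branching, which is the one adjoined at $N_i$, holds throughout $X'\times Y'$. It has empty guards. The remaining inequalities at $N_i$ are those at $N$ and $h_1,\dots,h_{i-1}$, and these are already guarded. This proves (P1).

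*Remark 5. Arrival at a leaf.* Start at the root. Whenever Remark 4 applies, begin Remark 2 again from the new position. Each such move goes down the tree. Eventually, therefore, we have a position $(X,Y,U)$ from which Remark 3 applies along the whole path, which may have length zero.

Since $\sum\lambda_i\le1$, the final sets satisfy $\mu(X^p)\ge\frac12\mu(X)$ and $\nu(Y^p)\ge\frac12\nu(Y)$. Statements (i) and (ii) follow for $X^p,Y^p,U$ and the leaf at the end of the path. By (4),

$$(2n)^{|U|}\le n^{2|U|}\le(3L^2)^{2/g}.$$

Also $\Lambda(N)^{-3}\le L^3\le(3L^2)^{2/g}$. Substitution in (P3) gives (iii). ∎

**Proof of Lemma 6.** Suppose each point of $X\times Y$ violates one of the $t$ surrogates. Then one of them, say $h$, fails on at least the fraction $1/t$ of $X\times Y$.

Let $X_1$ consist of the $x\in X$ for which $h$ fails on at least the fraction $1/(2t)$ of $Y$. The other $x$ account for at most the fraction $1/(2t)$ of the product, so

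$$\mu(X_1)\ge\mu(X)/(2t).$$

Take the smallest failure set belonging to a member of $X_1$, and let $Y_1$ be its intersection with $Y$. Then $h$ fails throughout $X_1\times Y_1$, and

$$\nu(Y_1)\ge\nu(Y)/(2t)>G^{-r}.$$

Among the sets $V$ of at most $r$ constraints, choose one maximizing

$$\nu\{y\in Y_1:V\subseteq Q(y)\}\,(q')^{-|V|},$$

and put $Y_2=\{y\in Y_1:V\subseteq Q(y)\}$. Comparison with the empty set, together with Lemma 4, gives

$$(q')^{|V|}\nu(Y_1)\le\nu(Y_2)\le(q'/G)^{|V|}.$$

Thus $Y_2$ is nonempty and $|V|<r$. By maximality, each $j\notin V$ belongs to $Q(y)$ for at most the fraction $q'$ of $Y_2$.

By (ii), $V$ is disjoint from $U$. So, again by (ii), the $x$ for which $P(x)$ meets $V$ make up at most the fraction $2qr<1/(2t)$ of $X$. We may therefore fix $x\in X_1$ with $P(x)\cap V=\emptyset$.

Regard each inequality, with its constant term, as a vector in $\mathbb R^{m+1}$. By Carathéodory's theorem for cones, $h$ is a nonnegative combination of at most $m+1$ inequalities of the leaf's system. Let $F$ be the union of their guards for $x$. Then $F\subseteq P(x)$, so $F$ is disjoint from $V$. Also $|F|\le r(m+1)$.

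The $y$ for which $Q(y)$ meets $F$ make up at most the fraction $r(m+1)q'<1$ of $Y_2$. Choose any other $y\in Y_2$. All the inequalities in the combination hold at $(x,y)$, and hence so does $h$. But $(x,y)\in X_1\times Y_1$, a contradiction. ∎

**Proof of the Theorem.** We first show that

$$(6)\qquad (1-2\delta)\alpha m\le v\le(1+6\delta)\alpha m.$$

The lower bound is Lemma 3 with $\sigma=1$. For the upper bound, take $\sigma=1$ in Lemma 4. Then $\mu\{P(x)\ne\emptyset\}\le nq<1/3$. So some $x\in X_0$ has $P(x)=\emptyset$, and $(x,0)$ is feasible with cost at most $(1+6\delta)\alpha m$.

Statement (b) is trivial for $\sigma\le9\delta$. Otherwise it follows from Lemma 3 and (6), because $(\sigma-9\delta)(1+6\delta)\le\sigma-2\delta$.

For (a), let $z\ge(\sigma+\varepsilon)v$. By (6),

$$z\ge(\sigma+9\delta)(1-2\delta)\alpha m\ge(\sigma+6\delta)\alpha m=am.$$

Lemma 1 converts the given run into one of order $t=\lfloor n^\sigma\rfloor+1$ without cuts. Its number $L$ of leaves is at most the original number of steps. We claim that

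$$(7)\qquad 12t\,(3L^2)^{4/g}\ge G^r.$$

If not, then $3L^2<G^r$, so Lemma 5 applies. The set $Y$ that it supplies has $\nu(Y)>2tG^{-r}$. By Lemma 6, any $t$ surrogates at the corresponding leaf have a common 0–1 solution of cost at most $am\le z$. That leaf cannot be closed, a contradiction.

Take logarithms in (7), and use (3) and $t\le2n$. We obtain

$$\ln L\ge\big(g^2\kappa\alpha/8-o(1)\big)\,m,$$

uniformly in $\sigma$. Since $\ln2<1$, statement (a) holds with $\gamma=g^2\kappa\alpha/8$. ∎

**Proof of Corollary 1.** Put $z=(\sigma+\varepsilon)v$. The current variables $u_1,\dots,u_m$ of the table are affine functions of $w$ with integer coefficients. We accompany the algorithm by a run in which each inequality $u_i\ge0$, and each constraint column of the table, is a surrogate. This is true at the start. Note also that $0\ge-1$ is a surrogate, so the constant of a surrogate may always be weakened.

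A change of variables only rewrites the columns. A row subtraction replaces one variable by the sum of two, whose nonnegativity is again a surrogate.

A row addition replaces a variable $u_i$ by $u_i-u_l$. It is permitted only if some column reads $\sum_e a_eu_e\ge c'$, where $c'\ge0$, $a_e\le0$ for $e\ne i$, and $-a_l\ge a_i>0$. Adding nonnegative multiples of the inequalities $u_e\ge0$ gives $a_i(u_i-u_l)\ge c'$. So the new nonnegativity condition is a surrogate too.

An escalation yields at most $m$ lower bounds. Each holds for all integer solutions of at most $s$ columns and the $m$ inequalities $u\ge0$. We adjoin these bounds by at most $m$ cutting steps of order $s+m$. They are the nonnegativity conditions of the translated variables.

The cost coefficients of the table are nonnegative, so $wb\ge b_0$ is a surrogate. It closes the root as soon as $b_0>z$. Thus $K$ escalations give a run of at most $Km+1$ steps, and the theorem applies.

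For (i), take $\sigma=\varepsilon$ and note that $2m\le m^2\le n^\varepsilon$. For (ii), take $\sigma=1-2\varepsilon$. ∎

**Proof of Corollary 2.** Each cut and each closing has order at most $m\le n^\varepsilon$. Apply the theorem with $\sigma=\varepsilon$. ∎

**Proof of Corollary 3.** By Carathéodory's theorem, each surrogate uses at most $m+1$ inequalities. Each step therefore depends directly on at most $B=n(m+1)$ cuts from earlier rounds. Suppose the root is closed after $\rho$ rounds, and retain only the cuts on which this closing ultimately depends. The resulting run has at most $1+B+\dots+B^\rho\le B^{\rho+1}$ steps. Hence $\rho+1\ge\gamma m/\log_2B$. ∎

## APPENDIX II

**Earlier Lower Bounds: Comparison and Contrast**

Pudlák [17] and Haken and Cook [14] proved exponential lower bounds for Chvátal–Gomory proofs with unrestricted coefficients. Dash [4] treated split cuts. Filmus, Hrubeš and Lauria [6] allowed any inference valid for 0–1 points from two premises, and Hrubeš and Pudlák [16] extended this to any fixed number of premises.

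For branching on general disjunctions, Dey, Dubey and Molinaro [5] obtained exponential bounds on problems with exponentially many constraints. Gläser and Pfetsch [9] obtained bounds of the form $2^{m^{\Omega(1)}}$ on problems of polynomial size. In both papers a leaf is closed by linear programming.

Surrogate constraints were developed by Glover [11]. Bodur, Del Pia, Dey, Molinaro and Pokutta [3] studied the strength and rank of cuts obtained from the integer hull of several aggregated rows in packing and covering problems.

The present theorem differs from these results chiefly in the order it permits. Corner polyhedra and prime bounding forms call for as many premises as there are variables. We know of no earlier superpolynomial lower bound at that order, for problems of polynomial size and with earlier cuts freely reusable. The theorem covers that order, continues almost up to the number of constraints, and determines the provable fraction of the optimum throughout the range.

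Several parts of the proof have antecedents.

1. The replacement of a cut by a branching appears in Beame et al. [2].
2. Dividing the variables of a random problem of logarithmic width into two groups is due to Hrubeš and Pudlák [15] and to Fleming, Pankratov, Pitassi and Robere [7].
3. Guards are close to the covering sets of the bottleneck method [14], particularly in Sokolov's form [18].
4. The nesting of failure sets, and the removal of exceptional $x$ and $y$, are used by Garg, Göös, Kamath and Sokolov [8].
5. Conditioning on a set of events that occurs unusually often follows Göös, Lovett, Meka, Watson and Zuckerman [13].
6. The unequal treatment of the larger and smaller subtrees has a counterpart in [9].

Lemmas 2 and 3 are standard kinds of counting argument. What we add is the weighted descent of Lemma 5, which loses only a fixed power of the size of the tree, and the unsymmetric argument of Lemma 6, in which only one group of variables has to pay for the number of surrogates.
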